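# DIRECTED SPANNERS FOR REDUCED COSTS AND EXACT OPTIMAL TRANSPORT IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A,B$ be point sets of total size $n$, and let $w$ be weights for which the *reduced cost* $\|a-b\|^p-w(a)-w(b)$ is nonnegative on $A\times B$. Agarwal, Chubet, Raghvendra and Yao approximate the transport cost by shortest paths in a sparse directed graph. We ask how sparse such a graph can be if it must approximate the reduced cost instead. For points of a grid $[\Delta]^d$ with $d\le\Delta\le n^{1/10}$, we answer this in terms of the number of bits per point, with no dependence on the dimension. If a point has $\kappa\log_2 n$ bits, for a constant $\kappa$, then for every fixed finite $p$ we build a $(1+\varepsilon)$-spanner in $O(n^{2-1/(250\kappa)})$ time and size. Conversely, for $\kappa\ge220$, every finite stretch can require $\Omega(n^{2-22/\kappa})$ edges. The spanner gives exact $W_2$ optimal transport, and high-precision $W_p$ optimal transport, in $n^{2-\Omega(1/\kappa)}$ time. The underlying clustering answers exact Euclidean nearest-neighbor queries in $n^{1-\Omega(1/\kappa)}$ time. Classical geometric methods save only a factor of $n^{\Theta(1/d)}$, which can be polylogarithmic on these inputs.

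## 1 INTRODUCTION

Let $\mu$ and $\nu$ be probability distributions on finite sets $A,B\subset\mathbb R^d$, where $|A|+|B|=n$ and all masses are multiples of $1/U$. A *transport plan* is a function $\sigma:A\times B\to\mathbb R_{\ge0}$ with marginals $\mu$ and $\nu$. Its cost is $\sum_{a,b}\sigma(a,b)\|a-b\|^p$, and the least cost of a plan is $W_p^p(\mu,\nu)$. We regard $A$ and $B$ as disjoint vertex sets. Weights $w:A\cup B\to\mathbb R$ are *feasible* if

$$\mathsf d_w(a,b):=\|a-b\|^p-w(a)-w(b)\ \ge\ 0\qquad\text{for all }(a,b)\in A\times B .$$

A *directed spanner of stretch $\alpha$* for $\mathsf d_w$ is a directed graph $G$ on $A\cup B$ and any number of Steiner vertices, with nonnegative edge lengths, whose shortest-path distance satisfies $\mathsf d_w\le \mathsf d_G\le\alpha\,\mathsf d_w$ on $A\times B$.

Agarwal et al. (2026) derive two structures from one clustering of a metric space. The first is a directed spanner for the case $w=0$, on which a minimum-cost flow gives a $(4+\varepsilon)$-approximation of $W_p$. The second maintains a closest pair after weights have been subtracted from the approximate costs. In both, the approximation is made before any weights are subtracted. We ask what happens in the opposite order:

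> *How many edges does a directed spanner for the reduced cost need?*

This is a much stronger demand. The reduced cost can be a tiny difference of large numbers, and its zeros must be reproduced exactly. In a general metric, nearly $n^2$ edges are necessary (Appendix A). Where sparse spanners can be built quickly, however, they turn the flow-based approximation algorithm into an exact one.

For high-dimensional points, the standard exact method solves a flow problem on the complete bipartite graph in $n^{2+o(1)}$ time (Chen et al. (2022); Wice (2026)). On the grid $[\Delta]^d=\{1,\dots,\Delta\}^d$, Auricchio et al. (2018) express $W_2$ by a network with $d\Delta^{d+1}$ arcs, which Jacobs & Phillips (2026) combine with a fast flow solver. This helps only if the grid has fewer than $n^2$ points. Subquadratic $(1+\varepsilon)$-approximations are known for $W_1$ (Andoni & Zhang (2023); Beretta et al. (2025)), but their savings disappear as $\varepsilon\to0$.

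Geometric methods for exact matching use nearest-neighbor structures (Sharathkumar & Agarwal (2012)) or biclique covers (Cabello et al. (2024)), and inherit their dependence on $d$. Even for a single bichromatic closest pair, the classical bound is $n^{2-\Theta(1/d)}$ (Agarwal et al. (1991)). For a nearest-neighbor query with near-linear space it is $n^{1-\Theta(1/d)}$ (Matoušek (1992)). The polynomial method handles batches of exact queries in dimension $O(\log n)$ when $\Delta$ is constant (Alman & Williams (2015); Alman et al. (2016)), but its saving in the exponent vanishes as $\Delta$ grows.

**Our results.** Fix constants $\kappa\ge1$ and $\varepsilon>0$ and a rational $p\ge1$. We consider points of $[\Delta]^d$, where

$$\Delta^d\le n^\kappa\qquad\text{and}\qquad d\le\Delta\le n^{1/10}.\tag{1}$$

The first condition says that a point has at most $\kappa\log_2 n$ bits. Given this, the upper bound on $\Delta$ excludes only dimensions below $10\kappa$. The dimension may be an arbitrarily large constant, or as large as $\Theta(\log n/\log\log n)$. Hidden constants depend only on $\kappa,\varepsilon,p$, and running times count arithmetic operations.

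**Theorem 1.1.** *Let $A,B\subseteq[\Delta]^d$ satisfy (1), and let $w$ be feasible. A directed spanner of stretch $1+\varepsilon$ for $\mathsf d_w$, with $O(n^{2-1/(250\kappa)})$ edges, can be constructed in $O(n^{2-1/(250\kappa)})$ expected time. The construction succeeds with probability at least $1-n^{-3}$.*

**Theorem 1.2.** *Under (1), for any $\xi\in(0,1)$, a transport plan of cost at most $W_p^p(\mu,\nu)+\xi$ can be computed in $n^{2-1/(250\kappa)}\log^{O(1)}(nU/\xi)$ expected time, with probability at least $1-1/n$. If $p$ is an even integer and $\xi<1/U$, the plan is optimal.*

To our knowledge, this is the first truly subquadratic exact algorithm for $W_2$ on an arbitrary polynomial-size grid whose exponent does not degrade with the dimension. The same appears to be true of the following by-product.

**Theorem 1.3.** *Under (1), a set of $n$ points in $[\Delta]^d$ can be preprocessed in $O(n^{7/4})$ expected time into a structure of size $O(n^{6/5})$. With probability at least $1-1/n$, it returns an exact Euclidean nearest neighbor of every query in $[\Delta]^d$ in $O(n^{1-1/(250\kappa)})$ time.*

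The saving in the exponent of Theorem 1.1 is optimal up to an absolute constant, so the worst-case spanner size under (1) is $n^{2-\Theta(1/\kappa)}$.

**Theorem 1.4.** *For every $\kappa\ge220$ and infinitely many $n$, there are sets $A,B$ satisfying (1) with the following property. For each $p\in[1,\infty)$ there are feasible weights $w$ such that every directed spanner of finite stretch for $\mathsf d_w$ has $\Omega(n^{2-22/\kappa})$ edges.*

**Technique.** We lift the points to a paraboloid and sample *hubs* uniformly from their slightly thickened convex hull $Q$. A point joins the cluster of a hub if its reflection through the hub stays in $Q$. An affine function that is nonnegative on $Q$ is at most twice its value at the hub throughout the cluster. This lets one Steiner vertex stand in for the whole cluster. The only points that the hubs serve badly lie in a cap of $Q$ of small volume. If such points are few, we list them. If they are many, we have found a large subset whose hull is polynomially smaller, and we recurse on it. Since the grid has polynomial size, the recursion has depth $O(\kappa)$.

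The clusters are Macbeath regions (Macbeath (1952)). Their relation to caps is classical (Bárány & Larman (1988)), and Arya et al. (2017) use hierarchies of them for approximate queries, with space exponential in $d$. The alternative "list a small set or shrink the universe" is in the spirit of the disjointness protocol of Babai et al. (1986). Query exponents of a similar form are known for orthogonal ranges and partial match (Chan (2017); Andoni et al. (2025)).

We have not optimized the constants, and we do not treat $p=\infty$. For small alphabets $\Delta<d$, such as the Hamming cube of dimension $O(\log n)$, Appendix B shows that truly subquadratic spanners still exist for $p=2$. We do not obtain a subquadratic construction time there.

## 2 MACBEATH CLUSTERING AND PROXIMITY QUERIES

We assume that $\varepsilon\le1/2$ and that $n$ is sufficiently large. By (1), $d^d\le n^\kappa$, so $2^{O(d)}=n^{o(1)}$. Set

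$$r=d+1,\quad m=\lceil n^{2/5}\rceil,\quad N=\lceil n^{1/5}\rceil,\quad \gamma=\frac1{240\kappa},\quad L=\ln^2n,\quad k=\lceil 6(4/\varepsilon)^rL\rceil=n^{o(1)} .$$

In this section we cluster one nonempty *group* $C\subseteq[\Delta]^d$ of at most $m$ points. No weights are involved.

**Lifting.** Map a point $b$ to $\hat b=(b,\|b\|^2)\in\mathbb R^r$. For a query $a\in[\Delta]^d$, define the affine function

$$z_a(x)=\|a\|^2-2\sum_{i\le d}a_ix_i+x_r ,$$

so that $z_a(\hat b)=\|a-b\|^2$. Let $\eta=1/(3d\Delta)$ and $\square=[-\eta,\eta]^r$. For a nonempty $P\subseteq C$, put

$$Q(P)=\operatorname{conv}\{\hat b:b\in P\}+\square,\qquad z_a(P)=\min_{b\in P}\|a-b\|^2 .$$

The minimum of $z_a$ over $Q(P)$ equals $z_a(P)-\theta_a$, where $\theta_a=\eta(2\|a\|_1+1)\le1$.

When $P$ and $a$ are understood, we write $Q=Q(P)$. The *height* of $x\in Q$ is

$$h(x)=z_a(x)-z_a(P)+\theta_a\ \ge\ 0 .$$

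The *cap* of height $t$ is $Q_t=\{x\in Q:h(x)\le t\}$. The *Macbeath region* of $x\in Q$ is $M(x)=Q\cap(2x-Q)$. It is convex, symmetric about $x$, and independent of $a$.

**Lemma 2.1.** *Let $x\in Q$, $t\ge0$ and $\lambda\ge1$.*

(i) $M(x)\subseteq Q_{2h(x)}$.

(ii) $\operatorname{vol}Q_{\lambda t}\le\lambda^r\operatorname{vol}Q_t$.

(iii) *If $P'\subseteq P$ is nonempty and $\hat b\in M(x)$ for all $b\in P'$, then $\operatorname{vol}Q(P')\le3^r\operatorname{vol}M(x)$.*

*Proof.* For (i), a point $y\in M(x)$ has $h(y)=2h(x)-h(2x-y)\le2h(x)$. For (ii), shrinking $Q_{\lambda t}$ by the factor $\lambda$ toward a point of height zero maps it into $Q_t$.

For (iii), take any $b\in P'$. The body $Q$ contains both $\hat b+\square$ and $2x-\hat b$, so it contains $x+\frac12\square$. This cube is symmetric about $x$ and therefore lies in $M(x)$. Hence $\square\subseteq2(M(x)-x)$, and by convexity

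$$Q(P')\subseteq M(x)+2(M(x)-x)=x+3(M(x)-x).\qquad\blacksquare$$

**Hierarchical clustering.** We build a tree whose nodes are subsets of $C$, with root $C$. A node $P$ is processed as follows.

1. Draw $N$ independent uniform points from $Q(P)$. These are the *hubs* of $P$. A hub $x$ is *thin* if $M(x)$ contains at most $k$ hubs of $P$.
2. Initially all points of $P$ are unassigned. Visit the thin hubs in any order. If more than $n^{-\gamma}|P|$ unassigned points have their lifts in $M(x)$, assign all of these points to one new child of $P$.
3. The points left unassigned are the *residents* of $P$. For every hub $x$, thin or not, let $K(x)$ be the set of residents $b$ with $\hat b\in M(x)$. If $K(x)$ is nonempty, call it a *cluster*.

We then process the children. The root has depth zero, and we abort if a node of depth greater than $24\kappa$ is created.

A node has fewer than $n^\gamma$ children, so $O(n^{24\kappa\gamma})=O(n^{1/10})$ nodes are processed. They have $O(n^{3/10})$ hubs in total. Unless we abort, every point is a resident of exactly one node and belongs to at most $N$ clusters. Step 2 guarantees that

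$$|K(x)|\le n^{-\gamma}|P|\qquad\text{for every thin hub }x\text{ of }P.\tag{2}$$

For the analysis, define $\tau=\tau(P,a)$ by $\operatorname{vol}Q_\tau=(2^rL/N)\operatorname{vol}Q$. It exists because $2^rL<N$ and $z_a$ is not constant.

**Lemma 2.2.** *With probability $1-n^{-\omega(1)}$, the following hold for every processed node $P$ and every $a\in[\Delta]^d$.*

(i) *For every $b\in P$, some hub lies in $\frac12(\hat b+Q_\tau)$.*

(ii) *At most $k$ hubs lie in $Q_{2\tau/\varepsilon}$.*

(iii) *Every thin hub $x$ has $\operatorname{vol}M(x)\le(8k/N)\operatorname{vol}Q$.*

*Proof.* Condition on $P$, which is determined before its hubs are drawn.

The set in (i) lies in $Q$ and has relative volume $L/N$. All hubs miss it with probability at most $e^{-L}$.

By Lemma 2.1(ii), the expected number of hubs in $Q_{2\tau/\varepsilon}$ is at most $(4/\varepsilon)^rL\le k/6$. By the Chernoff bound, (ii) fails with probability at most $2^{-k}$.

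For (iii), condition on a hub $x$ whose region has relative volume above $8k/N$. The expected number of other hubs in $M(x)$ is at least $4k$, so $x$ is thin with probability at most $e^{-k}$.

There are $n^{O(1)}$ choices of node, query, point and hub. A union bound completes the proof. $\blacksquare$

From now on we assume the conclusions of Lemma 2.2.

**Lemma 2.3.** *The construction does not abort.*

*Proof.* By Lemmas 2.1(iii) and 2.2(iii), a child $P'$ of $P$ satisfies

$$\operatorname{vol}Q(P')\le3^r(8k/N)\operatorname{vol}Q(P)\le n^{-1/6}\operatorname{vol}Q(P).$$

The body of the root lies in a box of volume $\Delta^d\cdot d\Delta^2\le\Delta^{d+3}$. Every body has volume at least $\operatorname{vol}\square\ge(2\Delta^2)^{-r}$. By (1), the ratio of these two bounds is

$$2^r\Delta^{3d+5}\le n^{3\kappa+1/2+o(1)}\le n^{4\kappa}.$$

Thus no node has depth greater than $24\kappa$. $\blacksquare$

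**Computing the clusters.** We use two standard results.

- A system of $s$ linear inequalities in $r$ variables can be tested for feasibility in $2^{O(r)}s$ expected operations (Matoušek et al. (1996)).
- Suppose a convex body in $\mathbb R^r$ is given by a membership oracle, contains a given ball of radius $\eta$, and has diameter at most $R$. A point whose distribution is within total variation $\zeta$ of uniform can be drawn with $\operatorname{poly}(r,\log(R/\eta),\log(1/\zeta))$ oracle calls and operations (Lovász & Vempala (2006)).

The body $Q(P)$ is the convex hull of a set $V$ of at most $2^rm$ points. A point $x$ lies outside it exactly when the system $\langle u,v-x\rangle\ge1$, $v\in V$, has a solution $u$. So a membership test takes $mn^{o(1)}$ expected time.

A node needs $Nn^{o(1)}$ tests to draw its hubs, and at most $N(N+m)$ tests to find the hubs and points in each Macbeath region. The whole tree therefore takes $n^{1/10}Nm^2n^{o(1)}=n^{11/10+o(1)}$ expected time. With $\zeta=n^{-10}$, we can couple the hubs to exactly uniform ones, so the total failure probability is at most $n^{-4}$.

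### 2.1 PROXIMITY QUERIES

The next lemma approximates each squared distance with an error proportional to its *excess over the minimum*. This is the form of approximation that survives the subtraction of feasible weights.

**Lemma 2.4.** *Given $a\in[\Delta]^d$, in $mn^{-\gamma+o(1)}$ time we can compute $z_a(C)$, a list $\mathcal L\subseteq C$, and an integer label $\ell(K)$ for every cluster $K$, such that:*

(i) *$\|a-b\|^2\le\ell(K)$ whenever $b\in K$;*

(ii) *every $b\in C\setminus\mathcal L$ belongs to a cluster $K$ with*

$$\ell(K)-z_a(C)\le(1+2\varepsilon)\big(\|a-b\|^2-z_a(C)\big).$$

*Proof.* Visit the nodes bottom-up. At a node $P$, do the following.

1. Select the $k$ hubs with the smallest values of $z_a$. For each selected hub $x$ that is thin, add $K(x)$ to $\mathcal L$.
2. Compute $z_a(P)$ as the least of the following candidates: the values $z_a(P')$ of the children, the squared distances to the points just listed, and $\lfloor z_a(x)+\theta_a\rfloor$ for all hubs $x$ of $P$.
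3. Label each cluster by $\ell(K(x))=\lfloor 2z_a(x)-z_a(P)+\theta_a\rfloor$.

Nodes of equal depth are disjoint. By (2), we list at most $(24\kappa+1)kmn^{-\gamma}$ points, counting repetitions. We also inspect $O(n^{3/10})$ hubs. This gives the time bound.

For correctness, consider a resident $b$ of $P$. By Lemma 2.2(i), there is a hub $x_b=\frac12(\hat b+y)$ with $y\in Q_\tau$. Then

$$b\in K(x_b)\qquad\text{and}\qquad 2h(x_b)\le h(\hat b)+\tau.\tag{3}$$

Suppose that $h(\hat b)\le\tau/\varepsilon$. Then $h(x_b)\le\tau/\varepsilon$. The cap $Q_{2\tau/\varepsilon}$ contains every hub no higher than $x_b$, and by Lemma 2.1(i) it contains $M(x_b)$. By Lemma 2.2(ii), the hub $x_b$ is both selected and thin, so $b$ is listed. Consequently,

$$\tau<\varepsilon\,h(\hat b)\qquad\text{for every unlisted resident }b.\tag{4}$$

We verify Step 2 by induction from the leaves. No candidate is below $z_a(P)$, because $z_a(x)+\theta_a=z_a(P)+h(x)$ and $z_a(P)$ is an integer. Let $b\in P$ be nearest to $a$. If $b$ lies in a child or is listed, the minimum is attained. Otherwise $b$ is an unlisted resident with $h(\hat b)=\theta_a\le1$. Then (3) and (4) give $h(x_b)<1$, so the hub $x_b$ supplies the candidate $z_a(P)$.

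Now $\ell(K(x))=\lfloor z_a(P)-\theta_a+2h(x)\rfloor$. Property (i) follows from Lemma 2.1(i) and the integrality of squared distances.

For (ii), let $b$ be an unlisted resident of $P$, and put $g=\|a-b\|^2-z_a(P)$. Then $h(\hat b)\le g+1$, so (3) and (4) give

$$\ell(K(x_b))\le\|a-b\|^2+\lfloor\varepsilon(g+1)\rfloor\le\|a-b\|^2+2\varepsilon g .$$

The last inequality holds for $g=0$ because $\varepsilon<1$, and for $g\ge1$ because $g+1\le2g$. Since $z_a(P)\ge z_a(C)$, property (ii) follows. $\blacksquare$

*Proof of Theorem 1.3.* Split the points into $\lceil n/m\rceil$ groups and cluster each one. This takes $n^{17/10+o(1)}$ expected time. The space is dominated by the clusters, whose total size is $O(nN)$. Given $a$, compute $z_a(C)$ for every group and scan a group that attains the minimum. This takes $n^{1-\gamma+o(1)}$ time. $\blacksquare$

## 3 ALGORITHMS FOR $W_p$

We first turn the clustering into a spanner, and then use a sequence of spanners to compute a transport plan.

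### 3.1 A DIRECTED SPANNER FOR THE REDUCED COST

Write $\phi(z)=z^{p/2}$.

**Lemma 3.1.** *For $z,g\ge0$ and $\lambda\ge1$, we have $\phi(z+\lambda g)-\phi(z)\le\lambda^p\big(\phi(z+g)-\phi(z)\big)$.*

*Proof.* If $p\le2$, concavity gives the inequality with the factor $\lambda$. If $p>2$, the left side equals $\lambda\int_0^g\phi'(z+\lambda s)\,ds$, and $\phi'(z+\lambda s)\le\lambda^{p/2-1}\phi'(z+s)$. $\blacksquare$

**Construction.** Sort $B$ by weight and cut it into $\lceil|B|/m\rceil$ consecutive groups of at most $m$ points. Let $w^-(C)$ and $w^+(C)$ be the least and greatest weights in a group $C$. Cluster each group. For each cluster $K$ of $C$, create a Steiner vertex $v_K$ with an edge $v_K\to b$ of length $w^+(C)-w(b)$ for every $b\in K$.

For each $a\in A$ and each group $C$, run the query of Lemma 2.4. Call $C$ *good* for $a$ if

$$\phi(z_a(C))\ge w(a)+w^+(C),$$

and *bad* otherwise. Add the following edges.

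(i) If $C$ is bad, add $a\to b$ with length $\mathsf d_w(a,b)$ for all $b\in C$.

(ii) If $C$ is good, add $a\to b$ with length $\mathsf d_w(a,b)$ for all $b\in\mathcal L$. Also add $a\to v_K$ with length $\phi(\ell(K))-w(a)-w^+(C)$ for every cluster $K$ of $C$.

Clusters are nonempty, so $\ell(K)\ge z_a(C)$. Hence all lengths are nonnegative.

**Lemma 3.2.** *At most $n^{3/10}$ groups are bad for any $a\in A$.*

*Proof.* Feasibility at the point of $C$ nearest to $a$ gives $\phi(z_a(C))\ge w(a)+w^-(C)$. So a bad group satisfies

$$\phi(z_a(C))-w(a)\in[\,w^-(C),\,w^+(C)\,).$$

These half-open intervals are pairwise disjoint, so distinct bad groups have distinct values $z_a(C)$. A squared distance takes at most $d\Delta^2\le n^{3/10}$ values. $\blacksquare$

*Proof of Theorem 1.1.* Clustering takes $n^{17/10+o(1)}$ expected time and fails with probability at most $n^{-3}$. There are $O(nN)$ edges leaving Steiner vertices, and bad groups contribute $O(n^{13/10}m)=O(n^{17/10})$ edges. The $O(n^2/m)$ queries take $n^{2-\gamma+o(1)}$ time in total, which also bounds the number of remaining edges.

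A path from $a$ to $b$ is either a direct edge of length $\mathsf d_w(a,b)$ or has the form $a\to v_K\to b$. In the second case its length is $\phi(\ell(K))-w(a)-w(b)$, which is at least $\mathsf d_w(a,b)$ by Lemma 2.4(i).

Suppose there is no direct edge. Then the group $C$ of $b$ is good for $a$, and $b$ is unlisted. Let $z=z_a(C)$, and take $K$ from Lemma 2.4(ii). By Lemma 3.1, the path through $v_K$ has length at most

$$(1+2\varepsilon)^p\big[\|a-b\|^p-\phi(z)\big]+\big[\phi(z)-w(a)-w(b)\big].$$

The second bracket is nonnegative because $C$ is good. The length is therefore at most $(1+2\varepsilon)^p\,\mathsf d_w(a,b)$. Rescaling $\varepsilon$ completes the proof. $\blacksquare$

### 3.2 REPEATED MINIMUM-COST FLOWS

We now use the scaling idea of repeatedly solving an approximation of the reduced-cost problem; compare Gabow & Tarjan (1989) and, for shortest paths, Klein & Subramanian (1997).

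For a cost function $c$ on $A\times B$, let $\mathrm{OT}(c)$ be the minimum of $\sum\sigma c$ over all plans $\sigma$. The *gap* of feasible weights $w$ is

$$\operatorname{gap}(w)=\mathrm{OT}(\mathsf d_w)=W_p^p(\mu,\nu)-\sum_a\mu(a)w(a)-\sum_b\nu(b)w(b).$$

The cost of any plan $\sigma$ exceeds the optimum by exactly $\sum\sigma\,\mathsf d_w-\operatorname{gap}(w)$.

**One round.** Let $\beta$ be the largest power of two with $\beta\le\xi/5$. Build a spanner of stretch $2$ for $\mathsf d_w$, and round its lengths down to multiples of $\beta$. Paths have at most two edges, so the resulting distance $\mathsf d'$ satisfies

$$\mathsf d_w-2\beta\le\mathsf d'\le2\,\mathsf d_w.\tag{5}$$

Compute an integral minimum-cost flow with supplies $U\mu$, demands $U\nu$ and capacities $U+1$. No edge is saturated. Pairing inflow with outflow at each Steiner vertex and dividing by $U$ gives a plan $\sigma$ that is optimal for $\mathsf d'$.

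Shortest paths in the residual graph, from an added source joined to all vertices, give potentials $\pi$. For every spanner edge $u\to v$, the difference $\pi(v)-\pi(u)$ is at most its rounded length, with equality if it carries flow. Put $y=-\pi$ on $A$ and $y=\pi$ on $B$. Then

$$y(a)+y(b)\le\mathsf d'(a,b),\qquad\sum_a\mu(a)y(a)+\sum_b\nu(b)y(b)=\mathrm{OT}(\mathsf d').\tag{6}$$

The round outputs $\sigma$ and the new weights $w'=w+y/2$.

**Lemma 3.3.** *The weights $w'$ are feasible, and $\operatorname{gap}(w')\le\operatorname{gap}(w)/2+\beta$. The plan $\sigma$ has cost at most $W_p^p(\mu,\nu)+\operatorname{gap}(w)+2\beta$.*

*Proof.* By (5) and (6), $\frac12(y(a)+y(b))\le\mathsf d_w(a,b)$, which is feasibility. By (5),

$$\operatorname{gap}(w)-2\beta\le\mathrm{OT}(\mathsf d')\le2\operatorname{gap}(w).$$

The gap decreases by $\frac12\mathrm{OT}(\mathsf d')$, which gives the second claim. Finally, $\sum\sigma\,\mathsf d_w\le\mathrm{OT}(\mathsf d')+2\beta\le2\operatorname{gap}(w)+2\beta$. $\blacksquare$

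*Proof of Theorem 1.2.* Start from $w=0$, whose gap is at most $n^p$. After $\lceil\log_2(n^p/\beta)\rceil$ rounds the gap is at most $3\beta$. The next round outputs a plan with error at most $5\beta\le\xi$. If $p$ is even, both its cost and the optimum are multiples of $1/U$, so an error below $1/U$ is zero.

Each round increases $1+\max|w|$ by a factor of at most $n^{O(1)}$. After division by $\beta$, all rounded lengths are therefore integers of $O(\log^2(n/\xi))$ bits. On a graph with $E$ edges and integer data, a minimum-cost flow can be computed in $E^{1+o(1)}$ time, up to a factor polynomial in the bit length (Chen et al. (2022); van den Brand et al. (2023)). The same bound holds in expectation for shortest paths with negative lengths and no negative cycle (Bernstein et al. (2022)). Since $E=n^{2-\gamma+o(1)}$, the time bound follows.

If there are at most $n$ rounds, a union bound gives the success probability. Otherwise, solving the flow problem on the complete bipartite graph already meets the stated time bound. $\blacksquare$

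## A A LOWER BOUND ON THE SPANNER SIZE

The *tight graph* of $w$ consists of the pairs with $\mathsf d_w(a,b)=0$. The following lemma is the classical lower bound for rectifier networks (Nechiporuk (1969); Pippenger (1980)).

**Lemma A.1.** *Suppose the tight graph has $T$ edges and contains no $K_{t,t}$, where $t\ge2$. Then every directed spanner of finite stretch for $\mathsf d_w$ has at least $T/t^2-n$ edges.*

*Proof.* Keep only the edges of length zero. Attach a new source $a'\to a$ for each $a\in A$ and a new sink $b\to b'$ for each $b\in B$. Then $a'$ reaches $b'$ exactly when $(a,b)$ is tight. Hence no vertex is both reached by $t$ sources and able to reach $t$ sinks.

For each tight pair, choose a path from $a'$ to $b'$. Let $u\to v$ be its first edge such that $v$ reaches fewer than $t$ sinks. Either $u=a'$ or $u$ reaches at least $t$ sinks. In both cases, fewer than $t$ sources reach $u$. So each edge is chosen for fewer than $t^2$ pairs. $\blacksquare$

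For example, take a random bipartite graph with distance $1$ on its edges and $2$ elsewhere, and let $w\equiv1/2$. The lemma with $t=O(\log n)$ shows that general metrics need $\Omega(n^2/\log^2n)$ edges.

For grids, we thin a lattice incidence configuration at random, as Brass & Knauer (2003) do. We then square the inner product, as Erickson (1996) does.

*Proof of Theorem 1.4.* Let $s\ge44$ be the largest even integer that is at most $\kappa/5$, and let $q$ be a large integer. Let $\Gamma=[q]^s$, and obtain $\Gamma'$ from $\Gamma$ by negating the last $s/2$ coordinates. Choose independent uniformly random subsets $X\subseteq\Gamma$ and $Y\subseteq\Gamma'$, each of size $q^{s/2-1}$. Set $n=2q^{s/2-1}$.

**Many orthogonal pairs.** For uniform $x\in\Gamma$ and $y\in\Gamma'$, the product $\langle x,y\rangle$ is the difference of two independent, identically distributed variables that take at most $sq^2$ values. So it vanishes with probability at least $1/(sq^2)$. It follows that, with probability at least $1/(2sq^2)$, the fraction of orthogonal pairs in $X\times Y$ is at least $1/(2sq^2)$.

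**No large biclique.** Let $t=s^2$. In a complete bipartite graph of orthogonal pairs, one side spans a subspace of dimension at most $s/2$. At most $q^{s^2/2}$ such subspaces are spanned by points of $\Gamma$. Each contains at most $q^{s/2}$ points of $\Gamma$, since it projects injectively onto some $s/2$ coordinates. The probability that a given one contains $t$ points of $X$ is therefore at most

$$q^{st/2}\cdot q^{-(s/2+1)t}=q^{-t}.$$

The same holds for $Y$. So a $K_{t,t}$ occurs with probability at most $2q^{-s^2/2}<1/(2sq^2)$. We can thus fix $X,Y$ with $\Omega(n^2/q^2)$ orthogonal pairs and no $K_{t,t}$.

**Embedding.** Let $R=s^2q^4$. By the four-square theorem, every $x\in X\cup Y$ has a vector $u_x\in\mathbb Z_{\ge0}^4$ with $\|x\|^4+\|u_x\|^2=R$. Let $A$ and $B$ consist of the distinct points

$$a_x=(x\otimes x,\ u_x,\ 0)\quad(x\in X),\qquad b_y=(-y\otimes y,\ 0,\ u_y)\quad(y\in Y)$$

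in dimension $d=s^2+8$. Then $\|a_x-b_y\|^2=2R+2\langle x,y\rangle^2$. The weights $w=(2R)^{p/2}$ on $A$ and $w=0$ on $B$ are feasible, and the tight pairs are exactly the orthogonal ones.

After a translation, the points lie in $[\Delta]^d$ with $\Delta=3sq^2=\Theta(n^{4/(s-2)})$. We have $4/(s-2)<1/10$ and $4(s^2+8)/(s-2)<5s\le\kappa$, so (1) holds for large $q$. Lemma A.1 gives $\Omega(n^{2-4/(s-2)})$ edges. Finally, $4/(s-2)\le20/(\kappa-20)\le22/\kappa$. $\blacksquare$

## B SMALL ALPHABETS

Here we drop the condition $d\le\Delta\le n^{1/10}$ and count sums of points in place of volume. The count follows Kővári et al. (1954), with sums playing the role that unions play in Alon & Frankl (1985). For $\Delta=2$, the cost below is the Hamming distance.

**Theorem B.1.** *Let $A,B\subseteq[\Delta]^d$ with $\Delta\ge2$ and $\Delta^d\le n^\kappa$. Let $p=2$, and let $w$ be feasible with integer values in $[-n^\kappa,n^\kappa]$. For some $j=O(\kappa\log2\kappa)$, the reduced cost has a directed spanner of stretch $2j$ with $O(n^{2-1/(2j)}\log n)$ edges.*

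*Proof.* Put $v_b=(b,\|b\|^2-w(b))\in\mathbb Z^{d+1}$. Since $d\le\kappa\log_2n$, the number of distinct sums $S=v_{b_1}+\dots+v_{b_j}$ is at most

$$(j\Delta)^d\cdot O(jn^{3\kappa})=O\big(j\,n^{\kappa(4+\log_2j)}\big).$$

Choose $j=O(\kappa\log2\kappa)$, with $j\ge2$, so that this is at most $n^{j/4}$.

The quantity $\sum_i\mathsf d_w(a,b_i)$ depends only on $a$ and $S$. Fix a threshold $t\ge0$. Let $A_S$ be the set of $a\in A$ for which this quantity is at most $jt$. Let $B_S$ be the set of $b\in B$ that occur in some representation of $S$. By nonnegativity, $\mathsf d_w\le jt$ throughout $A_S\times B_S$.

Let $E$ be the set of pairs with $\mathsf d_w\le t$. Suppose some $E\cap(A_S\times B_S)$ has a nonempty subgraph of minimum degree above $\sqrt n$. Add a Steiner vertex with edges of length $jt$ from the subgraph's vertices in $A$, and edges of length zero to its vertices in $B$. Remove the subgraph's edges from $E$, and repeat. A step that removes $e$ pairs adds at most $2e/\sqrt n$ edges, so $O(n^{3/2})$ edges are added in total.

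When the process stops, each graph $E\cap(A_S\times B_S)$ has an orientation with out-degree at most $\sqrt n$. Fix one for each $S$. Count the tuples $(a,b_1,\dots,b_j)$ with all $(a,b_i)\in E$. The $j$ edges of such a tuple lie in the graph of its sum $S$, and there are two cases.

- All $j$ edges are oriented out of $a$. Choosing $S$, then $a$, then the $b_i$ gives at most $n^{j/4}\cdot n\cdot n^{j/2}$ tuples.
- Some edge is oriented out of $b_i$. Choosing $b_1,\dots,b_j$, which determine $S$, then $i$, then $a$ gives at most $n^j\cdot j\sqrt n$ tuples.

By convexity there are at least $n(|E|/n)^j$ tuples. Hence $n(|E|/n)^j\le(j+1)n^{j+1/2}$, which gives $|E|\le2n^{2-1/(2j)}$. Add the remaining pairs as direct edges with their exact lengths.

Take the union of these graphs over $t=0,1,2,4,\dots$, up to the first power of two exceeding $\max\mathsf d_w=n^{O(\kappa)}$. No path is shorter than the reduced cost of its endpoints. Since reduced costs are integers, every pair has a threshold with $\mathsf d_w(a,b)\le t\le2\,\mathsf d_w(a,b)$. It therefore has a path of length at most $2j\,\mathsf d_w(a,b)$. $\blacksquare$
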